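# Where Can a Noisy Spectrum Be Cut?

Claude

*Autonomous unpublished manuscript*

> It is the mark of an educated man to look for precision in each class of things just so far as the nature of the subject admits.
>
> — Aristotle, *Nicomachean Ethics, Bk. I.*

## ABSTRACT

Spectral data mining keeps the top $k$ singular vectors of a noisy matrix and discards the rest. Azar, Fiat, Karlin, McSherry and Saia justified this for an $m\times n$ matrix whose $k$-th singular value gap is $\omega(\sqrt{m+n})$, a condition the data miner can check. We ask exactly which cuts can be trusted. For every spectrum, we determine up to an absolute constant how far bounded independent noise can move the top singular subspaces. The answer is an explicit formula that can be evaluated on the observed singular values, and no other algorithm improves on it. For data with bounded entries and any rank, it suffices that the gap between *squared* singular values be $\omega(m+n)$, and this is tight. We also show that, with no gap at all, spectral collaborative filtering competes with the best rank $k$ approximation at the optimal rate.

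## 1. INTRODUCTION

In the data model of Azar et al. [2], an unknown $m\times n$ matrix $A$ is observed as $\widehat A=A+E$. We take $m\ge n$. We call $E$ a *noise matrix* if its entries are independent, have mean zero and lie in $[-1,1]$. Their distributions are unknown and may all differ. For example, $A_{ij}$ may be the probability that term $i$ occurs in document $j$, with $\widehat A$ the resulting 0/1 corpus.

Let $U_k,V_k$ hold the top $k$ left and right singular vectors of $A$, and let hats mark the corresponding objects for $\widehat A$. The error of cutting the spectrum at $k$ is
$$\theta_k=\max\big\{\|\widehat U_k\widehat U_k^T-U_kU_k^T\|,\ \|\widehat V_k\widehat V_k^T-V_kV_k^T\|\big\}.$$
The algorithms of [2] cut where $\widehat\sigma_k-\widehat\sigma_{k+1}=\omega(\sqrt m)$, which ensures $\theta_k=o(1)$. This test assumes nothing about the rank of $A$ and uses only observed quantities. However, it sees the noise only through its norm, and it reads only two singular values. In this paper we find the best test that keeps both virtues.

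### 1.1 Contributions of this Paper

Fix $1\le k<n$ and put $\sigma_j=0$ for $n<j\le m$. Let
$$\delta=\sigma_k-\sigma_{k+1},\qquad \tau=\tfrac12(\sigma_k+\sigma_{k+1}),\qquad g_j=|\sigma_j-\tau|,$$
so that $g_j$ is the distance from $\sigma_j$ to the cut. Define
$$\Phi_k(A)=f+h,\qquad f=\Big(\sum_{j=1}^m\frac1{g_j^2}\Big)^{1/2},\qquad h=\frac1\delta\sum_{j=1}^m\frac1{g_j}.$$
For a confidence parameter $q\ge1$, let $\rho_k(A)=\min\{1,\Phi_k(A)+\sqrt q/\delta\}$, with $\rho_k=1$ if $\delta=0$. Since $f\ge1/\delta$, this has order $\min\{1,\Phi_k\}$ when $q$ is constant. Throughout, $c$ and $C$ are positive absolute constants.

**THEOREM 1.** *Let $A$ be any real matrix and $E$ any noise matrix.*

*(a) With probability at least $1-2e^{-q}$, $\ \theta_k\le C\rho_k(A)$.*

*(b) With probability at least $1-e^{-q}$, $\ c\rho_k(A)\le\rho_k(\widehat A)\le C\rho_k(A)$.*

*Conversely, fix $k\le m/2$ and any sequence $\sigma_1\ge\dots\ge\sigma_n\ge0$ with $\delta>0$.*

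*(c) There are a matrix $A$ with these singular values and a noise matrix for which $\theta_k\ge c\min\{1,\Phi_k\}$ with probability one. Moreover, every algorithm has subspace error at least $c\min\{1,\Phi_k\}$, with probability at least $1/2$, on some instance whose singular values satisfy $|\sigma_j'-\sigma_j|\le g_j/4$ for all $j$.*

Thus a cut is safe against all noise matrices and all positions of the singular vectors precisely when $\Phi_k$ is small, and the data miner can tell when this is so. No logarithms or factors of $k$ are lost. The term $f$ measures random fluctuation. The term $h$ measures a systematic rotation that unequal variances can cause.

If $A$ has rank $k$, the formula reduces to the familiar $\min\{1,\sqrt m/\sigma_k\}$. At the other extreme, let $m=n$ and let the singular values be equally spaced at distance $s$. Then $\Phi_k$ has order $1/s+(\log n)/s^2$. The critical spacing is therefore $\sqrt{\log n}$, where the test of [2] asks for $\sqrt n$.

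#### Comparison with Earlier Bounds

Vu [14] and O'Rourke, Vu and Wang [10] showed that random noise can be much milder than its norm suggests. For $A$ of rank $d$, the bound of [10] has order
$$\sqrt k\,\Big(\frac{\sqrt d}{\delta}+\frac{\sqrt m}{\sigma_k}+\frac{m}{\sigma_k\delta}\Big).$$
Tran and Vu [13] remove the low rank assumption, with bounds that grow with the number of singular values comparable to $\sigma_k$. In the equally spaced example this number has order $n$. Theorem 1 implies the displayed bound without the factor $\sqrt k$, and with $d$ counting only the singular values above $\sigma_k/4$.

Zhong [19] bounds the error of the top eigenvector using all the gaps, under a sufficient condition that involves logarithms. For low rank matrices with identically distributed Gaussian noise, the last term above can be removed [11, 16]. That unequal variances bias singular vectors is well known [18].

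Our expansion weights the noise by distance to the cut. This idea comes from the relative perturbation theory of Jirak and Wahl [6, 15], where a sum analogous to $h$ governs empirical covariance operators. What is new here, to our knowledge, is the formula with matching bounds for every spectrum, and its validity on the observed spectrum. The latter does not follow from Weyl's inequality, because the gaps involved may be far smaller than $\|E\|$.

### 1.2 Applications

#### Latent semantic indexing and link analysis

For data in $[0,1]$, the condition $\widehat\sigma_k-\widehat\sigma_{k+1}=\omega(\sqrt m)$ can be replaced by
$$\widehat\sigma_k^2-\widehat\sigma_{k+1}^2=\omega(m).$$
When $\sigma_k$ has order $m$, any gap tending to infinity is enough, whatever the rank of $A$. We show that the new condition is tight, already for the hub and authority scores of Kleinberg [7].

#### Collaborative filtering

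Suppose the entries of an arbitrary bounded matrix are revealed with known probabilities at least $p\ge(\log m)/m$. We show that the algorithm CF of [2] satisfies
$$\|A-\widehat A_k\|_F^2\le\|A-A_k\|_F^2+O(km/p)$$
with no assumption on the spectrum. For a square matrix, excess error $\epsilon$ per entry thus requires $O(kn/\epsilon+n\log n)$ samples. The analysis of Achlioptas and McSherry [1] needs at least order $kn/\epsilon^2$.

The rate $km/p$ is minimax optimal already for noisy matrices of rank $k$ [8]. Soft thresholding attains it up to a logarithm for arbitrary $A$ [8], but its output may have rank far above $k$. Sharper guarantees for rank $k$ outputs have assumed a gap [17] or noise small relative to $\sigma_{k+1}$ [4]. Related excess risk bounds for PCA of independent samples appear in [12].

#### Paper Layout

Section 2 collects background. Section 3 treats a fixed perturbation. Section 4 makes the perturbation random and proves Theorem 1. Section 5 gives the applications.

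## 2. PRELIMINARIES

### 2.1 Passing to Symmetric Matrices

Let
$$H=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad F=\begin{bmatrix}0&E\\E^T&0\end{bmatrix},\qquad S=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad \widehat H=H+F.$$
The eigenvalues $\lambda_1\ge\dots\ge\lambda_{m+n}$ of $H$ are $\sigma_1,\dots,\sigma_m$ and $-\sigma_n,\dots,-\sigma_1$. An eigenvector for $\sigma_j$ is $\phi_j=(u_j,v_j)/\sqrt2$ if $j\le n$, and $\phi_j=(u_j,0)$ if $j>n$. An eigenvector for $-\sigma_j$ is $S\phi_j$. For $x\ge0$ and any nonincreasing function $\chi\ge0$,
$$\sum_i\chi(|\lambda_i-x|)\le2\sum_{j\le m}\chi(|\sigma_j-x|).\tag{1}$$

Let $P$ project onto the span of $\phi_1,\dots,\phi_k$. Then $\Pi=P+SPS$ is block diagonal, with blocks $U_kU_k^T$ and $V_kV_k^T$. Hence
$$\theta_k=\|\widehat\Pi-\Pi\|\le2\|\widehat P-P\|.$$

### 2.2 Gaussian Matrices

Let $\Gamma$ have independent standard Gaussian entries. We use three known facts.

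- (Chevet and Gordon [5].) For fixed symmetric $M$, $\ \mathbf E\|M\Gamma M\|\le2\|M\|\|M\|_F$.
- (Latała [9].) The matrix $(b_{ij}\Gamma_{ij})$ has expected norm at most
$$C\Big[\max_i\big(\textstyle\sum_jb_{ij}^2\big)^{1/2}+\max_j\big(\sum_ib_{ij}^2\big)^{1/2}+\big(\sum_{ij}b_{ij}^4\big)^{1/4}\Big].$$
- (Gaussian concentration.) A nonnegative $L$-Lipschitz function $X$ of $\Gamma$ satisfies $\|X\|_{L^q}\le\mathbf EX+CL\sqrt q$.

We turn moments into probabilities by Markov's inequality, $\Pr(X>e\|X\|_{L^q})\le e^{-q}$.

**LEMMA 2.** *Let $E$ be a noise matrix, and let $W=(\Gamma+\Gamma^T)/\sqrt2$ have the same size as $F$. Every seminorm $N$ satisfies $\|N(F)\|_{L^q}\le\sqrt{\pi/2}\,\|N(W)\|_{L^q}$. In particular, for fixed symmetric $M$,*
$$\big\|\,\|MFM\|\,\big\|_{L^q}\le C\big(\|M\|\|M\|_F+\sqrt q\,\|M\|^2\big).\tag{2}$$

PROOF. Given $E$, draw independent signs with means $E_{ij}$. Unconditionally these signs are independent and uniform. Multiplying them by absolute values of independent Gaussians produces the off-diagonal blocks of $W$. Draw the diagonal blocks independently. Then $F=\sqrt{\pi/2}\,\mathbf E[W\mid E]$, and Jensen's inequality gives the first claim. The first and third facts above give (2). □

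### 2.3 Summary of Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $A_k$ for a best rank $k$ approximation of $A$. For a normal matrix $Z$, we put $|Z|=(Z^*Z)^{1/2}$. A scalar added to a matrix stands for that multiple of the identity, and $\preceq$ is the semidefinite order.

## 3. PERTURBATION RELATIVE TO A CUT

In this section $F$ is fixed. We allow it to be large in directions whose eigenvalues are far from the cut.

**LEMMA 3.** *If $\pm F\preceq\kappa|H-x|+b$ with $0\le\kappa\le1$, then $|\widehat\lambda_i-\lambda_i|\le\kappa|\lambda_i-x|+b$ for all $i$.*

PROOF. The matrix $\widehat H$ lies between $H-\kappa|H-x|-b$ and $H+\kappa|H-x|+b$. Both are nondecreasing functions of $H$, so their $i$-th eigenvalues are $\lambda_i\mp(\kappa|\lambda_i-x|+b)$. □

For a real symmetric matrix $D\succeq\beta>0$ and real $y$, put
$$D_y=(D^2+y^2)^{1/2},\qquad\beta_y=(\beta^2+y^2)^{1/2},\qquad\varepsilon_y=\|D_y^{-1/2}FD_y^{-1/2}\|.$$
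Then $\varepsilon_y\le\varepsilon_0$ and $\pm F\preceq\varepsilon_0D$. We measure $F$ relative to $D$ by
$$\Xi(D,\beta)=\varepsilon_0^2+\int_0^\infty\frac{\varepsilon_y^2}{\beta_y}\,dy.$$

Suppose $Z$ is normal with $|Z|=D_y$, and $\varepsilon_y\le1/2$. Then $Z=D_y^{1/2}OD_y^{1/2}$ with $O$ unitary. Expanding the inverse of $O+D_y^{-1/2}FD_y^{-1/2}$ as a geometric series gives, for each $\ell\ge1$,
$$(Z+F)^{-1}=\sum_{r<\ell}Z^{-1}(-FZ^{-1})^r+D_y^{-1/2}YD_y^{-1/2},\qquad\|Y\|\le2\varepsilon_y^\ell.\tag{3}$$

**LEMMA 4.** *Let $\delta>0$ and suppose $\Xi=\Xi(|H-\tau|,\delta/2)\le1/16$. Put $G_y=(H-\tau-\mathrm iy)^{-1}$ and*
$$T_1=-\frac1{2\pi}\int_{\mathbb R}G_yFG_y\,dy,\qquad T_2=\frac1{2\pi}\int_{\mathbb R}G_yFG_yFG_y\,dy.$$
*Then $|\widehat\sigma_j-\sigma_j|\le g_j/4$ for all $j$, and*
$$\|\widehat P-P-T_1\|\le\Xi,\qquad\|\widehat P-P-T_1-T_2\|\le\Xi^{3/2}.$$
*In the eigenbasis of $H$, the $(i,j)$ entry of $T_1$ is $F_{ij}/(|\lambda_i-\tau|+|\lambda_j-\tau|)$ if $\lambda_i$ and $\lambda_j$ lie on opposite sides of $\tau$, and is zero otherwise.*

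PROOF. Since $\varepsilon_0\le1/4$, Lemma 3 gives the first claim. It also shows that exactly $k$ eigenvalues of $\widehat H$ exceed $\tau$, and that none equals $\tau$.

For real $\mu\ne0$, the principal value of $\int(\mu-\mathrm iy)^{-1}dy$ is $\pi\operatorname{sgn}\mu$. Therefore
$$\widehat P-P=\frac1{2\pi}\int_{\mathbb R}\big[(\widehat H-\tau-\mathrm iy)^{-1}-G_y\big]dy.$$
Insert (3) with $\ell=2$ or $3$. The remainder has norm at most $\frac2\pi\int_0^\infty\varepsilon_y^\ell\beta_y^{-1}dy\le\Xi^{\ell/2}$. The entries of $T_1$ follow by partial fractions. □

## 4. THE EFFECT OF INDEPENDENT NOISE

We now let $E$ be a noise matrix.

**LEMMA 5.** *For fixed $D\succeq\beta>0$, with probability at least $1-e^{-q}$,*
$$\Xi(D,\beta)\le C\Big(\frac{\operatorname{tr}D^{-1}}\beta+\frac q{\beta^2}\Big).$$

PROOF. Apply (2) with exponent $2q$ and $M=D_y^{-1/2}$. This gives
$$\|\varepsilon_y^2\|_{L^q}\le C\big(\beta_y^{-1}\operatorname{tr}D^{-1}+q\beta_y^{-2}\big).$$
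We have $\int_0^\infty\beta_y^{-2}dy=\pi/(2\beta)$ and $\int_0^\infty\beta_y^{-3}dy=\beta^{-2}$. The inequalities of Minkowski and Markov finish the proof. □

For $x\ge0$, define the *resolution* $w(x)$ as the unique positive solution of
$$w=\sum_{j=1}^m\frac1{|\sigma_j-x|+w}.$$
Always $w(x)\le\sqrt m$. The next lemma shows that near level $x$, the resolution takes the place of $\|E\|$ in Weyl's inequality.

**LEMMA 6.** *Fix $x\ge0$. Let $b=K(w(x)+\sqrt q)$ for a sufficiently large absolute constant $K$, and let $D=((H-x)^2+b^2)^{1/2}$. With probability at least $1-e^{-q}$, we have $\Xi(D,b)\le1/100$ and*
$$|\widehat\sigma_j-\sigma_j|\le\tfrac1{10}\big(|\sigma_j-x|+b\big)\quad\text{for all }j.$$

PROOF. By (1), $\operatorname{tr}D^{-1}\le2\sqrt2\,w(x)$. Lemma 5 then gives $\Xi(D,b)\le C/K\le1/100$. Hence $\pm F\preceq D/10\preceq(|H-x|+b)/10$, and Lemma 3 applies. □

### 4.1 The Upper Bound

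By (1) and Lemma 5, with probability at least $1-e^{-q}$,
$$\Xi(|H-\tau|,\delta/2)\le C(h+q/\delta^2).\tag{4}$$
Call the cut *clear* if $\delta>0$ and $h+\sqrt q/\delta\le c_0$. Here $c_0<1$ is an absolute constant chosen so that the right side of (4) is then at most $1/16$.

PROOF OF THEOREM 1(a). If the cut is not clear, then $\rho_k(A)\ge c_0$ and $\theta_k\le1$, so we are done. If it is clear, then by Lemma 4 and (4) it remains to bound $\|T_1\|$.

This is a seminorm of $F$, so by Lemma 2 we may replace $F$ by $W$. The law of $W$ is invariant under orthogonal conjugation. Put $\mu_i=|\lambda_i-\tau|$. We must bound a matrix of independent Gaussians with standard deviations
$$b_{ij}=\frac1{\mu_i+\mu_j},\qquad i\le k<j.$$
By (1), each row and column of $(b_{ij})$ has squared length at most $\sum_i\mu_i^{-2}\le2f^2$. Also $b_{ij}^4\le\mu_i^{-2}\mu_j^{-2}$, so $\sum b_{ij}^4\le4f^4$. Latała's theorem bounds the expected norm by $Cf$.

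The norm is $(1/\delta)$-Lipschitz in the underlying standard Gaussians. Hence $\|T_1\|\le C(f+\sqrt q/\delta)$ with probability at least $1-e^{-q}$. Finally, $q/\delta^2\le\sqrt q/\delta$ for a clear cut. □

### 4.2 Reading the Bound from the Data

The main point is that noise cannot make an unsafe cut look safe.

PROOF OF THEOREM 1(b). Suppose first that the cut is clear. On the event (4), Lemma 4 gives $|\widehat\sigma_j-\sigma_j|\le g_j/4$, and so $|\widehat\tau-\tau|\le\delta/8\le g_j/4$. Thus $g_j/2\le\widehat g_j\le3g_j/2$ for every $j$. Since $\widehat\delta=2\widehat g_k$, the claim follows.

Now suppose the cut is not clear. Then $\rho_k(A)\ge c_0$, and we need only show $\rho_k(\widehat A)\ge c$. Let $w=w(\tau)$.

If $\delta\ge2w$, then every $g_j\ge w$, so $\sum_j1/g_j\le2w$ and $c_0<(2w+\sqrt q)/\delta$. In all cases, therefore, $\delta\le C(w+\sqrt q)$. Lemma 6 with $x=\tau$ now gives
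$$\widehat\delta+|\widehat\tau-\tau|\le C(w+\sqrt q),\qquad\widehat g_j\le C(g_j+w+\sqrt q).$$
We may assume $\widehat\delta>0$. If $\sqrt q\ge w$, then $\sqrt q/\widehat\delta\ge c$. Otherwise
$$\widehat h\ge\frac cw\sum_j\frac1{g_j+w}=c.\qquad\square$$

### 4.3 The Lower Bound

We put all the noise in one column, which is shared by the two singular vectors next to the cut.

PROOF OF THEOREM 1(c). Take $u_j=e_j$ and $v_j=e_j$, except that
$$v_k=(e_k+e_{k+1})/\sqrt2,\qquad v_{k+1}=(e_k-e_{k+1})/\sqrt2.$$
Let $E=\nu\,\xi e_k^T$, where $\xi\in\mathbb R^m$ has independent uniform signs on a set $J$ and zeros elsewhere. We choose $J$ below. For a small absolute constant $c_1$, set
$$\nu=\min\{1,\sqrt{c_1/h}\},\qquad s=\nu f,\qquad t=\nu^2h.$$
Then $t\le c_1$, $\ s^2\le2t$, and $s+t\ge\min\{\Phi_k,c_1\}$. It suffices to find $J$ with $\theta_k\ge c(s+t)$ for all choices of signs.

*Remainders.* Put $\bar\xi=(\xi,0)$ and $\bar e=(0,e_k)$, so that $F=\nu(\bar\xi\bar e^T+\bar e\bar\xi^T)$. For any function $\chi$,
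$$\bar\xi^T\chi(H)\bar\xi=\tfrac12\sum_{j\in J}\big(\chi(\sigma_j)+\chi(-\sigma_j)\big).\tag{5}$$
With $D=|H-\tau|$ and $\beta=\delta/2$, this gives $\bar\xi^TD^{-1}\bar\xi\le\delta h$. Hence $\varepsilon_y^2\le4t\delta/\beta_y$ and $\Xi\le21t$, so Lemma 4 applies. Moreover $\|T_1\|_F\le2\nu\|D^{-1}\bar\xi\|\le2s$. Thus $\|\widehat P-P\|\le C(s+t)$.

Take unit vectors $\phi\in\operatorname{span}\{\phi_j:j\le k\}$ and $\psi\in\operatorname{span}\{\phi_j:k<j\le m\}$. Both $S\phi$ and $S\psi$ lie in the kernel of $P$, so $|\phi^TS\widehat PS\psi|\le\|\widehat P-P\|^2$. Since $\Pi\psi=0$,
$$\theta_k\ge|\phi^T\widehat P\psi|-C(s+t)^2.\tag{6}$$

*First order.* Note that $\bar e^T\phi_k=\bar e^T\phi_{k+1}=1/2$. If $J=\{j>k\}$, Lemma 4 gives $|\phi_k^TT_1\phi_j|\ge\nu/(6g_j)$ for all $j\in J$. If $J=\{j\le k\}$, the same holds with $\phi_{k+1}$ in place of $\phi_k$. One of these two sets carries at least half of $f^2$. For that set, suitable $\phi$ and $\psi$ have $|\phi^TT_1\psi|\ge s/9$, and (6) yields
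$$\theta_k\ge s/9-C_1t.\tag{7}$$

*Second order.* Now let $J$ be $\{j<k\}$ or $\{j>k+1\}$. Then $F\phi_k=F\phi_{k+1}=\nu\bar\xi/2$ and $\phi_k^TT_1\phi_{k+1}=0$. We use (5) and the identity
$$\int_{\mathbb R}\frac{dy}{(\beta^2+y^2)(\mu-\mathrm iy)}=\frac{\pi\operatorname{sgn}\mu}{\beta(\beta+|\mu|)}$$
to obtain
$$\phi_k^TT_2\phi_{k+1}=-\frac{\nu^2}{8\delta}\sum_{j\in J}\Big[\frac{\operatorname{sgn}(\sigma_j-\tau)}{\beta+g_j}-\frac1{\sigma_k+\sigma_j}\Big].$$

Let $p_+=\sum_{j<k}1/g_j$ and $p_-=\sum_{j>k+1}1/g_j$. For $J=\{j>k+1\}$, all terms are negative and the sum has absolute value at least $p_-/2$. For $J=\{j<k\}$, the sum is at least $p_+/2-(k-1)/\sigma_k$. This is at least $p_+/2-p_-$, because $p_-\ge(m-k-1)/\sigma_k$ and $k\le m/2$. Averaging these bounds with weights $3/4$ and $1/4$ shows that one of the sums has absolute value at least $(p_++p_-)/8$.

We have $\nu^2(p_++p_-)/\delta=t-4\nu^2/\delta^2\ge t-s^2$. So for that choice of $J$, $\ |\phi_k^TT_2\phi_{k+1}|\ge(t-s^2)/64$. The remainder in Lemma 4 is $O(t^{3/2})$. For small $c_1$, (6) therefore yields
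$$\theta_k\ge t/100-C_2s^2.\tag{8}$$

*Conclusion.* The right side of (7), plus $200C_1$ times the right side of (8), equals $s/9+C_1t-200C_1C_2s^2$. Since $s\le\sqrt{2c_1}$, this is at least $s/10+C_1t$ for small $c_1$. So one of our choices of $J$, depending only on the spectrum, has $\theta_k\ge c(s+t)$.

Finally, every realization of $\widehat A$ satisfies $|\widehat\sigma_j-\sigma_j|\le g_j/4$. It is thus itself an allowed instance, with zero noise. An algorithm receives the same input from $(A,E)$ as from $(\widehat A,0)$, and its output has error at least $\theta_k/2$ for one of the two. Its failure probability on $(A,E)$ and its average failure probability on $(\widehat A,0)$ therefore sum to at least one. □

#### Remarks

1. The data miner may choose $k$ after seeing the data. Using the parameter $q+2\ln k$ at cut $k$, parts (a) and (b) hold at all cuts at once with probability at least $1-5e^{-q}$.

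2. Some tail condition on the noise is needed. If only the variances are bounded, a single entry of $E$ can have order $\sqrt{mn}$ with constant probability, and so create a new top singular vector.

## 5. DATA MINING

### 5.1 Information Retrieval

A matrix with bounded entries cannot have many large singular values. This reduces $\Phi_k$ to a simple test.

**COROLLARY 7.** *For any $A$ and any noise matrix, with probability at least $1-5e^{-q}$, all $k<n$ satisfy*
$$\theta_k\le C\sqrt q\,\Big(\frac{\sqrt m}{\sigma_k}+\frac{m+\|A\|_F}{\sigma_k^2-\sigma_{k+1}^2}\Big),$$
*as well as the same bound with $\widehat A$ in place of $A$. In particular, if the entries of $\widehat A$ lie in $[0,1]$, then*
$$\theta_k\le C\sqrt{\frac{qm}{\widehat\sigma_k^2-\widehat\sigma_{k+1}^2}}.$$

PROOF. Apply Theorem 1(a) and (b) at cut $k$ with parameter $qk$. The failure probabilities sum to at most $5e^{-q}$.

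Let $d$ be the number of singular values above $\sigma_k/4$, so that $k\le d\le16\|A\|_F^2/\sigma_k^2$. These have $g_j\ge\delta/2$, and the others have $g_j\ge\sigma_k/4$. Hence
$$f\le C\Big(\frac{\sqrt d}\delta+\frac{\sqrt m}{\sigma_k}\Big),\qquad h\le C\Big(\frac d{\delta^2}+\frac m{\sigma_k\delta}\Big).$$
Since $\rho_k\le1$, we may replace $d/\delta^2$ by $\sqrt d/\delta$. Now use $2\sigma_k\delta\ge\sigma_k^2-\sigma_{k+1}^2$. The same computation bounds $\rho_k(\widehat A)$. The last claim follows from $\|\widehat A\|_F\le m$ and $\theta_k\le1$. □

This suggests the following form of latent semantic indexing.

1. Find the largest $k<n$ with $\widehat\sigma_k^2-\widehat\sigma_{k+1}^2\ge Lm$, where $L\to\infty$ arbitrarily slowly.
2. Answer queries about $A_k$ using $\widehat A_k$.

By Corollary 7, $\theta_k=o(1)$ with probability $1-o(1)$. The $j$-th columns satisfy
$$\|\widehat A_k^{(j)}-A_k^{(j)}\|\le\theta_k\|A^{(j)}\|+\|\widehat U_k^TE^{(j)}\|.$$
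In [2] a column is called *good* if $\|A_k^{(j)}\|=\Theta(\|A^{(j)}\|)$ and the last term is $o(\|A_k^{(j)}\|)$. So under the weaker test, good columns are still recovered with relative error $o(1)$, and the angles between them with error $o(1)$.

#### 5.1.1 Discussion of Link Analysis

Hub and authority scores are the case $k=1$. A web with two communities shows that a squared gap of order $m$ is not enough, at any scale of $\sigma_1$ from $\sqrt m$ to $o(m)$.

**THEOREM 8.** *Let $m=n=2\ell$ and $1\le r=o(\ell)$. Consider matrices $A$ with entries in $[0,1]$, $\ \sigma_1^2=\Theta(r\ell)$ and $\sigma_1^2-\sigma_2^2\ge\ell/9$, observed through independent 0/1 entries with means $A_{ij}$. For large $\ell$, no algorithm finds the top left singular vector of every such matrix to within $40^\circ$ with probability $2/3$.*

PROOF. Let $A$ have two diagonal blocks, padded with zeros. The first is $\ell\times r$ with all entries $1/2$. The second is $\lceil\ell/4+\ell/(8r)\rceil\times r$ with all entries $1$. Their squared singular values are $r\ell/4$ and $r\ell/4+\ell/8+O(r)$. So the top vector of $A$ is supported on the second block.

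Sampling leaves the second block unchanged and turns the first into a uniform 0/1 matrix $Y$. The quantity $\|Y\mathbf 1\|^2/r$ has mean $r\ell/4+\ell/4$ and variance $O(r\ell)=o(\ell^2)$. Also $\sigma_2(Y)^2\le\|Y-\mathbf EY\|_F^2=r\ell/4$.

Thus, with probability $1-o(1)$, the matrix $\widehat A$ belongs to the class and its top vector is supported on the first block. Being a 0/1 matrix, it generates itself as data. An algorithm that succeeds on all such $\widehat A$ is at least $50^\circ$ from the top vector of $A$ with probability at least $2/3-o(1)$. □

### 5.2 Collaborative Filtering

Without a gap, $\widehat A_k$ need not be close to $A_k$. It is nevertheless almost as good an approximation of $A$.

**THEOREM 9.** *Let $A$ be any matrix, and let $E$ have independent mean zero entries in $[-B,B]$. Put $\eta=\|E\|^2+\sqrt q\,B\|A\|_F$. With probability at least $1-2e^{-q}$, for all $i$ and $k$,*
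$$|\widehat\sigma_i^2-\sigma_i^2|\le C\eta,\qquad\|A-\widehat A_k\|_F^2\le\|A-A_k\|_F^2+Ck\eta.$$

PROOF. Let $Q_d$ project onto the top $d$ eigenvectors of $H$. Apply (2) to $F/B$ with exponent $qd$ and take a union bound. With the stated probability, $\|Q_dFQ_d\|\le CB\sqrt{qd}$ for all $d$.

Let $x=\sigma_i$. If $x\le\|E\|$, the first claim follows from Weyl's inequality. Otherwise let $d\le4\|A\|_F^2/x^2$ count the eigenvalues of $H$ above $x/2$. For a unit vector $z$, with $z'=(I-Q_d)z$,
$$|z^TFz|\le\|Q_dFQ_d\|+2\|E\|\|z'\|\le\|Q_dFQ_d\|+\frac{2\|E\|^2}x+\frac x2\|z'\|^2.$$
The last term is at most $z^T|H-x|z$. Lemma 3 gives $|\widehat\sigma_i-\sigma_i|\le C\eta/x$. Since $\widehat\sigma_i+\sigma_i\le3x$, the first claim follows. On the same event it also holds for $A+2E$, with a larger constant.

Let $\Psi(t)=\|(A+tE)_k\|_F^2$. Expanding the squares,
$$\|A-\widehat A_k\|_F^2-\|A-A_k\|_F^2=\Psi(0)-\Psi(1)+2\langle E,\widehat A_k\rangle.$$
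Since $\widehat A_k$ has rank at most $k$,
$$\Psi(2)\ge2\langle A+2E,\widehat A_k\rangle-\|\widehat A_k\|_F^2=\Psi(1)+2\langle E,\widehat A_k\rangle.$$
The excess is therefore at most $\Psi(0)-2\Psi(1)+\Psi(2)$, which is at most $Ck\eta$ by the first claim. □

#### Analysis of the Algorithm CF

Let the ratings be independent random variables in $[0,1]$ with means $A_{ij}$. Each is revealed independently with a known probability $p_{ij}\ge p$. The algorithm CF forms $\widehat A$ by dividing each revealed rating by $p_{ij}$ and writing zero elsewhere. We take $\widehat A_k$ as its output.

**COROLLARY 10.** *If $p\ge(\log m)/m$, then with probability at least $1-2e^{-q}-1/m$, for all $k$,*
$$\|A-\widehat A_k\|_F^2\le\|A-A_k\|_F^2+C\sqrt q\;km/p.$$

PROOF. The entries of $E$ are bounded by $B=1/p$ and have variance at most $v=1/p$. For independent centered entries with these bounds, Bandeira and van Handel [3] show that $\|E\|\le C(\sqrt{mv}+B\sqrt{\log m})$ with probability at least $1-1/m$. Hence $\|E\|^2\le Cm/p$. Also $B\|A\|_F\le m/p$. Apply Theorem 9. □

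### 5.3 Approximation in the Operator Norm

The bound $\|A-\widehat A_k\|\le\sigma_{k+1}+2\|E\|$ of [1] can be improved in the same way as Weyl's inequality.

**THEOREM 11.** *For any $A$, any noise matrix and any $k\le m/2$, with probability at least $1-2e^{-q}$,*
$$\|A-\widehat A_k\|\le\sigma_{k+1}+C\big(w(\sigma_{k+1})+\sqrt q\big).$$
*Consequently $\|A-\widehat A_k\|^2\le\sigma_{k+1}^2+Cq(m+\|A\|_F)$.*

The proof is in the Appendix.

Theorem 1 describes the worst case over singular vectors and variances for each spectrum. A data miner who also inspects the observed singular vectors, or who knows the variances, may be able to certify further cuts. We leave the best such test open.

## 7. APPENDIX

We first show that distance to a level can be measured with $\widehat H$ in place of $H$.

**LEMMA 12.** *On the event of Lemma 6, the matrix $\widehat D=((\widehat H-x)^2+b^2)^{1/2}$ satisfies $D\preceq4\widehat D$.*

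PROOF. Take $\beta=b$, and let $R_y=(H-x-\mathrm i\beta_y)^{-1}$ and $\widehat R_y=(\widehat H-x-\mathrm i\beta_y)^{-1}$. Then $|R_y^{-1}|=D_y$, and
$$D^{-1}=\frac2\pi\int_0^\infty R_y^*R_y\,dy,\qquad\widehat D^{-1}=\frac2\pi\int_0^\infty\widehat R_y^*\widehat R_y\,dy.$$
By (3) with $\ell=1$, we have $\|(\widehat R_y-R_y)D^{1/2}\|\le2\varepsilon_y\beta_y^{-1/2}$. For a unit vector $z$, the triangle inequality in $L^2(dy)$ gives
$$\big(z^TD^{1/2}\widehat D^{-1}D^{1/2}z\big)^{1/2}\le1+\big(\tfrac8\pi\,\Xi(D,b)\big)^{1/2}\le2.$$
Thus $\widehat D^{-1}\preceq4D^{-1}$, which is equivalent to the claim. □

PROOF OF THEOREM 11. Let $x=\sigma_{k+1}$ and $w=w(x)$, and take $b$ and $D$ from Lemma 6. Let $D'$ be $D$ with its eigenvalues capped at $x+b$.

The terms with $j>k$ in the definition of $w$ show that $w\ge(m/2)/(x+w)$. Hence
$$\operatorname{tr}D'^{-1}\le\operatorname{tr}D^{-1}+\frac{2m}{x+b}\le7w.$$
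For $K$ large, Lemma 5 gives $\pm F\preceq D'/10$ with probability at least $1-e^{-q}$. Assume this event and that of Lemma 6.

The norm $\|A-\widehat A_k\|$ is the top eigenvalue of $H-\widehat H\widehat\Pi$. Write a unit vector as $z=z_1+z_2$, where $z_1=\widehat\Pi z$. Then
$$z^T(H-\widehat H\widehat\Pi)z-x=z_2^T(\widehat H-x)z_2-x\|z_1\|^2-z^TFz.$$
On the kernel of $\widehat\Pi$, each eigenvalue $\mu$ of $\widehat H-x$ is at most $\widehat\sigma_{k+1}-x\le b$. So $\mu+\sqrt{\mu^2+b^2}\le3b$, and
$$z_2^T(\widehat H-x)z_2\le3b\|z_2\|^2-z_2^T\widehat Dz_2.$$
By Lemma 12,
$$-z^TFz\le\tfrac15\big(z_1^TD'z_1+z_2^TD'z_2\big)\le\tfrac15(x+b)\|z_1\|^2+\tfrac45z_2^T\widehat Dz_2.$$
Combining the three displays gives $\|A-\widehat A_k\|\le x+3b$.

For the second claim, suppose $x>0$ and let $d\le4\|A\|_F^2/x^2$ count the singular values above $x/2$. Then $w\le d/w+2m/x$, so $w\le\sqrt d+2m/x$. Thus $xw\le2(m+\|A\|_F)$, which also holds when $x=0$. Square the first claim and use $w^2\le m$ and $x\le\|A\|_F$. □
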